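# The exact best of both worlds: instance-optimal regret for stochastic and adversarial episodic MDPs with unknown transition

Claude

*Autonomous unpublished manuscript*

## Abstract

Jin, Huang and Luo [2021] showed that one algorithm can learn an episodic Markov Decision Process with unknown transition and bandit feedback at regret $\widetilde{\mathcal O}(\sqrt T)$ under adversarial losses and $\mathcal O(\ln^2T)$ under stochastic losses. We determine how small the stochastic regret of an adversarially robust algorithm can be, including the leading constant. To every instance $M$ with a unique optimal policy and positive mean losses we attach a constant $c_{\rm rob}(M)$, given by a variational formula. No algorithm that is robust to adaptive adversaries has regret below $(c_{\rm rob}(M)-o(1))\ln T$. A single algorithm attains this constant on all such instances, while its adversarial regret exceeds that of any given algorithm by only $\mathcal O(\ln^3T)$. When the optimal policy can reach every state, $c_{\rm rob}(M)$ equals the classical stochastic lower bound, so robustness costs nothing. On other instances it can cost a factor polynomial in the number of states. The results are asymptotic, and the algorithm is not meant to be practical.

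## 1 Introduction

We study a learner who interacts for $T$ episodes with a Markov Decision Process (MDP) of horizon $L$. The transition is fixed and unknown, and the learner sees losses only along its own trajectory. Its regret compares its total loss with that of a fixed policy.

Each of the two standard loss models is well understood. For adversarial losses the minimax regret is $\widetilde\Theta(L\sqrt{|S||A|T})$ [Li and Tsuchiya, 2026; Zhang, 2026]. For stochastic losses the optimal regret is an instance-dependent constant times $\ln T$ [Burnetas and Katehakis, 1997; Graves and Lai, 1997]. Jin, Huang and Luo [2021] gave one algorithm with $\widetilde{\mathcal O}(\sqrt T)$ regret in the first world and gap-dependent $\mathcal O(\ln^2T)$ regret in the second. Their result leaves open the question behind this line of work: *how much stochastic performance must a learner give up in order to be safe against an adversary?*

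In this work we answer the question instance by instance, with the exact constant.

- **One algorithm is optimal on all instances at once.** We define a constant $c_{\rm rob}(M)$ that no robust algorithm can beat, even one designed for $M$ (Theorem 4.1.2). We attain it without knowing $M$ (Theorem 4.1.1).
- **Nothing is lost in the adversarial world.** Our algorithm wraps an arbitrary base algorithm and adds $\mathcal O(L\ln^3T)$ to its worst-case regret. It can therefore be minimax optimal up to a factor $1+o(1)$.
- **Robustness is free when the optimal policy can reach every state** (Theorem 4.1.3), for example when all transition probabilities are positive. Otherwise it can cost a factor $\Omega(\sqrt{|S|})$ (Proposition 4.1.4).

**Techniques.** The results rest on three ideas. The first is a finite object that we call a *certificate*. It is a short experiment whose payout is evidence that a policy is optimal, and is also a budget for playing that policy against an adversary. Repeating the experiment with waiting times proportional to the accumulated payout gives an algorithm for every horizon.

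The second is a converse, which turns any robust algorithm into a certificate. An algorithm with logarithmic regret rarely explores, so an adversary can improve the unexplored actions in a sparse set of episodes without being noticed. A robust algorithm must have saved enough to cover this, and its savings become the payout.

The third handles the unknown transition. We multiply a bet on the loss by a bet on the next state. This collects the full information of both observations, and it remains valid when the losses change over time.

**Related work.** Bubeck and Slivkins [2012] posed the best-of-both-worlds problem for bandits. Zimmert and Seldin [2021] and Ito et al. [2022] come within a factor of about two of versions of the Lai and Robbins [1985] bound. For linear bandits, Lee et al. [2021] match the instance-optimal rate up to a logarithmic factor.

For MDPs, Jin and Luo [2020] treat known transitions. Work on unknown transitions since Jin, Huang and Luo [2021] includes Dann et al. [2023a], Ito et al. [2025] and Li et al. [2026]. These papers give finite-time bounds and do not identify the optimal constant. The reduction of Dann et al. [2023b] requires a stability property of its base algorithm and loses constant factors. Without robustness, instance-optimal regret is studied by Tirinzoni et al. [2021] and Dong and Ma [2023].

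We borrow several ideas. Testing a stochastic hypothesis and falling back on an adversarial algorithm is due to Bubeck and Slivkins [2012]. They and Auer and Chiang [2016] also use negative regret to pay for late detection. Measuring evidence by the growth of wealth goes back to Kelly [1956]; see Grünwald et al. [2024]. Honda and Takemura [2010, 2011] found the betting dual of the bandit lower bound, and sampled arms with probability inverse to the evidence against them.

## 2 Preliminaries

The action set $A$ is finite with $|A|\ge2$. The finite state set $S$ is split into layers $S_0=\{s_0\},S_1,\dots,S_L=\{s_L\}$, and the transition $P$ moves from each layer to the next. A policy maps nonterminal states to actions. The learner may draw its policy at random, which subsumes stochastic policies.

In episode $t$ the environment picks $\ell_t:S\times A\to[0,1]$ and the learner simultaneously picks $\pi_t$. The learner observes its trajectory and the losses along it. Let $q^{P,\pi}(s,a)$ be the probability that $\pi$ visits $(s,a)$, and let $q^{P,\pi}(s)$ be the probability that it visits $s$. We write $\ell(\pi)=\langle q^{P,\pi},\ell\rangle$ and
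$$\mathrm{Reg}_T(\pi)=\mathbb E\sum_{t=1}^T\big(\ell_t(\pi_t)-\ell_t(\pi)\big).$$
Algorithms may depend on $T$ unless we say otherwise.

**The adversarial world.** An adversary knows $P$, sees past policies and trajectories, and has private coins. It is *oblivious* if it fixes all losses in advance. For an algorithm $\mathcal B$, let $R_T(\mathcal B)$ be the supremum of $\mathrm{Reg}_T(\pi)$ over transitions, adversaries and $\pi$. An adversary may *quit* before any episode, after which all losses are zero. Let $\tau\le T$ be the number of episodes before it quits.

**Definition 2.1.** An algorithm is *robust* if there are $\alpha\in[0,1)$ and $\rho_T=T^{o(1)}$ such that $\mathrm{Reg}_T(\pi)\le\rho_T(1+\mathbb E\tau)^\alpha$ for every transition, adversary and $\pi$.

The usual guarantee in this literature, imposed for adaptive adversaries, implies robustness. That guarantee reads $\mathrm{Reg}_T(\pi)=\mathcal O(U+\sqrt{UC})$, with $U$ polylogarithmic in $T$, whenever
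$$\mathrm{Reg}_T(\pi)\ge\mathbb E\sum_t\sum_{s}\sum_{a\ne\pi(s)}q^{P,\pi_t}(s,a)\Delta(s,a)-C$$
for some positive gaps $\Delta$. To see the implication, replace quitting by loss $0$ on the actions of $\pi$ and loss $1$ elsewhere. This can only increase the regret, and the condition holds with unit gaps and $C=2L\,\mathbb E\tau$.

Any algorithm with $R_T=\widetilde{\mathcal O}(\sqrt T)$, such as that of Lee et al. [2020], also becomes robust when restarted on blocks of lengths $1,2,4,\dots$. Its regret is then at most $\sum_k\Pr[\tau\ge2^k]\,\widetilde{\mathcal O}(2^{k/2})=\widetilde{\mathcal O}(\sqrt{\mathbb E\tau})$.

**The stochastic world.** In an instance $M=(P,\nu)$, the losses $\ell_t(s,a)\sim\nu_{s,a}$ are independent across episodes and pairs, with means $\bar\ell(s,a)$. Let $V^\star$ and $Q^\star$ be the optimal value functions, $\Delta(s,a)=Q^\star(s,a)-V^\star(s)$ the gaps, and $\pi^\star$ a greedy policy. We write $\mathrm{Reg}_T(M)$ for $\mathrm{Reg}_T(\pi^\star)$. It equals the expected sum of the gaps of all visited pairs.

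Let $S^\star$ be the set of states that $\pi^\star$ visits with positive probability. The pairs at these states split into on-policy pairs and deviations:
$$\mathsf{On}=\{(s,\pi^\star(s)):s\in S^\star\setminus\{s_L\}\},\qquad \mathsf{Dev}=\{(s,a):s\in S^\star\setminus\{s_L\},\ a\ne\pi^\star(s)\}.$$

We call $M$ *regular* if $\Delta>0$ on $\mathsf{Dev}$ and all mean losses are positive. We call it *covering* if $S^\star=S$. An algorithm is *consistent* if $\mathrm{Reg}_T(M)\le T^{o(1)}$ on every regular instance.

## 3 Warm-up for Two Actions: A Betting Technique

Let $L=1$. Action 1 has a known loss $v$, and action 2 has unknown losses $\ell_t$. Fix $\lambda\in(0,1/v)$ and start with wealth $W=1$. In each episode, play action 2 with probability $1/(1+\lambda W)$. When it is played, multiply $W$ by $X=1+\lambda(\ell_t-v)$.

The expected change in $W$ is $\frac{\lambda W}{1+\lambda W}(\ell_t-v)$, which is exactly minus the expected regret against action 2. Since $W\ge0$, the regret against action 2 is at most $1$ for every adversary.

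Now let the losses be i.i.d., with $\mathbb E\ln X>0$. The same identity gives $\mathbb EW\le1+T$. By Wald's identity and Jensen's inequality, action 2 is played at most $\ln(1+T)/\mathbb E\ln X$ times in expectation.

Both conclusions come from the relation $X+\lambda(v-\ell_t)=1$. In an MDP, one exploratory episode informs us about many competing policies, and they must all share one sampling rate. We therefore replace the single draw by a finite experiment and require the same relation for all competitors at once.

## 4 Main Algorithm and Results

**Certificates and the optimal constant.** A *certificate* consists of a policy $\sigma$, a set of states $S_\sigma\ni s_0$, and a randomized procedure. For some integer $N$, called its *size*, the procedure plays at most $N$ episodes, called *steps*. Before step $k$ it announces a *weight* $r_k\in[0,N]$, which the adversary sees before choosing $\ell_k$. When it stops, it outputs a *payout* $X\in[1/N,N]$.

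A *rival* is a policy that differs from $\sigma$ somewhere on $S_\sigma$. We require that for every transition, every adversary and every rival $\pi$,
$$\mathbb E\Big[X+\sum_k r_k\big(\ell_k(\sigma)-\ell_k(\pi)\big)\Big]\le1.\tag{1}$$

On an instance $M$, with $\pi_k$ the policy played in step $k$, define
$$\mathrm{growth}=\mathbb E\ln X,\qquad \mathrm{cost}=\mathbb E\sum_k\big(\bar\ell(\pi_k)-\bar\ell(\sigma)\big).$$
The certificate *fits* $M$ if its growth is positive and $\sigma$ never leaves $S_\sigma$ under $P$. In that case $\sigma$ is optimal. Indeed, $\mathbb EX>1$, so (1) forces every rival to be worse than $\sigma$, and all other policies have the same value as $\sigma$. We set
$$c_{\rm rob}(M)=\inf\Big\{\frac{\mathrm{cost}}{\mathrm{growth}}:\ \text{certificates that fit }M\Big\}.\tag{2}$$
This is finite on regular instances (Lemma A.1.1).

A certificate is *finite* if it is a rational mixture of finitely many deterministic procedures that have rational weights and payouts, and that see each loss only through a partition of $[0,1]$ into finitely many equal intervals. There are countably many finite certificates, and they suffice in (2) (Lemma A.1.2). Fix an enumeration of them.

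**The algorithm.** In each epoch, Algorithm 1 selects a certificate and repeats it in the manner of Section 3. We call this repetition an *audit*. If the audit ends early, the algorithm tries again with a more reliable selection, and then turns to the base algorithm. Epoch lengths are randomized so that earlier epochs do not affect the leading constant.

> **Algorithm 1.** Input: a base algorithm $\mathcal B$. Draw $\omega$ uniformly from $[0,1]$.
>
> For $m=1,2,\dots$, let $h=h_m=\exp((m+\omega)^2)$ and $N=\lceil\ln h\rceil$. Epoch $m$ lasts $\lceil e^h\rceil$ episodes, and whatever is in progress at its end is abandoned.
>
> 1. For $n=\lceil h^{1/2}\rceil$, and then for $n=\lceil h^2\rceil$:
>    - **Selection.** The candidates are those of the first $N$ finite certificates that have size at most $N$. Give each candidate $n$ trials. A trial runs its procedure once and then plays $\sigma$ once. Estimate the growth by the average of $\ln X$. Estimate the cost by the average of (observed loss of the run) $-$ (number of steps) $\times$ (observed loss of $\sigma$). Discard a candidate if its estimated growth is below $1/N$ or its $\sigma$ was seen to leave $S_\sigma$. Select a remaining candidate with the smallest estimated ratio. If none remains, skip the audit.
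>    - **Audit.** Set $W=1$ and run the procedure $\lceil h^2\rceil$ times, multiplying $W$ by the payout after each run. While step $k$ is pending, each episode executes that step with probability $1/(1+Wr_k)$. Otherwise the episode is *idle* and plays $\sigma$. End the audit at once if an idle episode leaves $S_\sigma$.
> 2. Give the remaining episodes of the epoch to $\mathcal B$. One copy of $\mathcal B$ is used throughout, and it sees only its own episodes.

### 4.1 Main Best-of-both-worlds Results

**Theorem 4.1.1 (upper bound).** *For every $\mathcal B$ and every $T\ge2$,*
$$R_T(\text{Algorithm 1})\le R_T(\mathcal B)+\mathcal O(L\ln^3T),$$
*with a universal constant. The same holds with both sides restricted to oblivious adversaries, and Algorithm 1 is robust if $\mathcal B$ is. Simultaneously, on every regular instance,*
$$\mathrm{Reg}_T(M)\le\big(c_{\rm rob}(M)+o(1)\big)\ln T,$$
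*where the $o(1)$ term does not depend on $\mathcal B$.*

**Theorem 4.1.2 (lower bound).** *On every regular instance, every robust algorithm satisfies*
$$\liminf_{T\to\infty}\frac{\mathrm{Reg}_T(M)}{\ln T}\ge c_{\rm rob}(M).$$
*If the algorithm only satisfies $R_T\le T^{\alpha+o(1)}$ for some $\alpha<1$, the bound holds with $(1-\alpha)c_{\rm rob}(M)$.*

Thus, with a robust base, Algorithm 1 is asymptotically optimal among robust algorithms on every regular instance. It is also within a factor two of every algorithm with $R_T=\widetilde{\mathcal O}(\sqrt T)$.

The minimax regret is $\Omega(\sqrt T)$, so a minimax base for horizon $T$ gives $1+o(1)$ times the minimax regret. The base of Li and Tsuchiya [2026] gives the leading term $\widetilde{\mathcal O}(L\sqrt{|S||A|T})$ against oblivious adversaries. Apart from $\mathcal B$, the algorithm does not use $T$.

Next we evaluate the constant. For $s\in S_k$, let
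$$K(s,a)=\inf\Big\{\mathrm{KL}(\nu_{s,a}\|\nu')+\mathrm{KL}(P(\cdot|s,a)\|p'):\ \mathbb E_{z\sim\nu'}z+\mathbb E_{s'\sim p'}V^\star(s')<V^\star(s)\Big\}.$$
Here $\nu'$ ranges over distributions on $[0,1]$, $p'$ ranges over distributions on $S_{k+1}$, and $\inf\emptyset=\infty$.

**Theorem 4.1.3 (robustness is free on covering instances).** *If $M$ is regular and covering, then*
$$c_{\rm rob}(M)=\sum_{(s,a)\in\mathsf{Dev}}\frac{\Delta(s,a)}{K(s,a)}.$$
*No consistent algorithm, robust or not, has a smaller leading constant on $M$.*

The sum is the episodic form of the constant of Burnetas and Katehakis [1997], and the last sentence of the theorem is their lower bound. Without covering, robustness can be expensive even against oblivious adversaries.

**Proposition 4.1.4.** *For each $m\ge1$ there is a regular instance with $L=|A|=2$ and $|S|=m+3$ on which both of the following hold.*

1. *Every algorithm that does not depend on $T$ and has $o(T)$ regret against oblivious adversaries satisfies $\liminf\mathrm{Reg}_T(M)/\ln T\ge\sqrt m/1700$.*
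2. *Some consistent algorithm has $\limsup\mathrm{Reg}_T(M)/\ln T$ bounded by a universal constant.*

## 5 Analysis Sketch

For the upper bound (Appendix A), the waiting times make the expected idle regret of a run equal to $W$ times the expected sum in (1). So wealth plus idle regret is a supermartingale. As in Section 3, this bounds the regret against an adversary. It also shows that about $\ln T/\mathrm{growth}$ runs take place in the stochastic world.

For the lower bound (Appendix B), we turn an algorithm with regret $c\ln T$ on $M$ into a certificate with cost about $c\ln T$ and payout $T^{1-o(1)}$. There are two kinds of rivals. Some beat $\pi^\star$ when all losses outside $\mathsf{On}$ are set to zero. An adversary can use such losses in one of every $\ln^2T$ episodes, so robustness forces the algorithm to save against these rivals. The other rivals can compete only if some deviation has almost zero loss, and this is cheap to refute.

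On covering instances (Appendix C), it suffices to show that each deviation has positive cumulative advantage. We keep a separate wealth for each deviation and make it grow at a rate close to $K(s,a)$. Appendix D proves Proposition 4.1.4 by a birthday argument.

## 6 Conclusions

We have determined the optimal stochastic constant of robust learning in episodic MDPs with unknown transition, and shown that attaining it costs only an additive polylogarithmic term in the adversarial world.

Several questions remain. Algorithm 1 enumerates certificates and its lower-order terms are enormous, so a practical algorithm with the same constants would be valuable. Formula (2) involves experiments of unbounded length, and we evaluate it only on covering instances. On other instances, the best constant against oblivious adversaries alone may be smaller than $c_{\rm rob}(M)$. We also do not treat ties between optimal actions or zero mean losses.

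## A Best of Both Worlds with the Optimal Constant (Theorem 4.1.1)

### A.1 Auxiliary Lemmas

**Lemma A.1.1.** *Some certificate fits each regular instance.*

*Proof.* Take $\sigma=\pi^\star$ and $S_\sigma=S^\star$. For $n$ steps, play a policy $\pi_k$ drawn uniformly from the set $\Pi$ of all policies, and let $Z_k$ be its observed total loss. Then
$$\widehat g_k(\pi)=|\Pi|\,Z_k\big(\mathbb I\{\pi_k=\sigma\}-\mathbb I\{\pi_k=\pi\}\big)$$
is conditionally unbiased for $\ell_k(\sigma)-\ell_k(\pi)$.

Use the constant weight $r=1/(2nL|\Pi|)$ and the payout $X=1-r\max_\pi\sum_k\widehat g_k(\pi)$, where the maximum is over rivals. Then $X\in[1/2,3/2]$ and (1) holds. On $M$, every rival visits $\mathsf{Dev}$ with positive probability, so it is strictly suboptimal. As $n\to\infty$, $X$ therefore converges in probability to a constant above $1$, and the growth becomes positive. ∎

**Lemma A.1.2.** *The infimum in (2) is unchanged if it is restricted to finite certificates.*

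*Proof.* Take a certificate that fits $M$, and partition $[0,1]$ into $j$ equal intervals. Before an observed loss at $(s,a)$ is passed to the procedure, replace it by a fresh draw from $\nu_{s,a}$ conditioned on its interval. Use the midpoint if the interval has probability zero. Round weights and payouts up to multiples of $1/j$.

On $M$, the original procedure sees the same distribution as before. Against an adversary, it faces another adversary, whose losses differ by at most $1/j$. So the left side of (1) is at most $1+\mathcal O(1/j)$, uniformly over transitions and adversaries.

The new procedure is a mixture of finitely many deterministic ones. Perturb the mixture by at most $1/j$ in total variation to make it rational. All quantities are bounded, so this changes the left side of (1) by $\mathcal O(1/j)$. Dividing the weights and payouts by a rational number $1+\mathcal O(1/j)$ restores (1). As $j\to\infty$, the cost and growth converge to their original values. ∎

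In the next lemma we condition on the history before an audit, and we may cut the audit off at any fixed episode. An interrupted run is completed hypothetically with zero losses. Let $W_{\rm end}$ be the resulting final wealth.

**Lemma A.1.3.** *For every adversary and every rival $\pi$,*
$$\mathbb E\Big[W_{\rm end}+\sum_{t\ \rm idle}\big(\ell_t(\sigma)-\ell_t(\pi)\big)\Big]\le1.\tag{3}$$
*The expected regret of the audit against any policy is at most $1+L+LN\lceil h^2\rceil$.*

*Proof.* Write $g_t=\ell_t(\sigma)-\ell_t(\pi)$, and condition on the start of a run with wealth $W$. While step $k$ is pending, the odds that an episode is idle are $Wr_k$ to $1$, given the past and $\ell_t$. Hence
$$\mathbb E\sum_{t\ \text{idle in the run}}g_t=W\,\mathbb E\sum_kr_k\,g_{t_k},$$
where $t_k$ is the episode in which step $k$ is executed.

The losses $\ell_{t_k}$ come from a valid adversary for the certificate, namely one that simulates the waiting coins and the idle episodes. By (1), the expectation of $WX$ plus the idle regret of the run is at most $W$. Summing over runs gives (3). So the idle regret against a rival is at most $1$.

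If $\pi$ is not a rival, then $g_t$ is at most $L$ times the probability that $\sigma$ leaves $S_\sigma$. At most one idle episode leaves $S_\sigma$, so the idle regret is at most $L$. Finally, at most $N\lceil h^2\rceil$ episodes of the audit are not idle. ∎

**Lemma A.1.4.** *Let $m^*$ be the epoch containing episode $T$. Then $h_{m^*}\le(\ln T)^{1+o(1)}$ uniformly in $\omega$, and $\mathbb E\sum_{m<m^*}h_m=o(\ln T)$.*

*Proof.* As $T\to\infty$, $m^*\to\infty$ uniformly in $\omega$. The first claim follows from $h_{m^*-1}\le\ln T$ and $\ln h_m/\ln h_{m-1}\to1$.

The sum is at most $2h_{m^*-1}\le2\ln T$. Fix $\delta\in(0,1)$. The event $h_{m^*-1}\ge\delta\ln T$ requires $m+\omega$ to lie, for some integer $m$, in the interval
$$\big[\sqrt{\ln\ln T+\ln\delta},\ \sqrt{\ln\ln T}\big].$$
The length of this interval tends to zero, and so does the probability of the event. Since $\delta$ is arbitrary, the second claim follows. ∎

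### A.2 Proof for the Adversarial World

The selections of an epoch use $\mathcal O(N^2h^2)$ episodes. By Lemma A.1.3, the episodes of the epoch that are not given to $\mathcal B$ contribute $\mathcal O(LN^2h^2)$ to the regret. By Lemma A.1.4, these terms sum to $\mathcal O(L\ln^3T)$.

The original adversary and the rest of Algorithm 1 together form an adversary for $\mathcal B$, which quits after at most $\tau$ of the episodes of $\mathcal B$. Those episodes therefore contribute at most $R_T(\mathcal B)$. If $\mathcal B$ is robust, they contribute at most $\rho_T(1+\mathbb E\tau)^\alpha$, so Algorithm 1 is robust.

The rest of Algorithm 1 never uses the observations of $\mathcal B$. If the original adversary is oblivious, condition on all coins and trajectories outside $\mathcal B$. Then $\mathcal B$ faces a fixed loss sequence, padded with zeros to length $T$. This proves the oblivious version. ∎

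### A.3 Proof for the Stochastic World

Fix $c>c_{\rm rob}(M)$ and a finite certificate $\mathcal C$ that fits $M$ with ratio below $c$. Constants may now depend on $M$ and $c$. We show that, given $\omega$, the first $t\ge1$ episodes of an epoch have regret at most
$$c\ln t+\mathcal O(h^{2/3}).\tag{4}$$
It suffices to consider large $h$.

**Selection.** Call a selection *good* if all estimates are within $h^{-1/5}$ of their means, and every candidate whose $\sigma$ can leave $S_\sigma$ is seen to do so. The estimates are averages of unbiased terms bounded by $LN$. The positive exit probabilities are bounded below by a constant, because there are finitely many pairs $(\sigma,S_\sigma)$. By Hoeffding's inequality, the first selection is bad with probability at most $\exp(-h^{1/10-o(1)})$, and the second with probability at most $\exp(-h^{8/5-o(1)})$.

In a good selection, every remaining candidate fits $M$ and has growth at least $1/(2N)$. Its ratio is estimated within $\mathcal O(N^3h^{-1/5})=o(1)$. Also, $\mathcal C$ is among the remaining candidates. So the selected certificate has ratio at most $c$.

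**The audit after a good selection.** Idle episodes have no regret and never leave $S_\sigma$. Let $X_1,X_2,\dots$ be the i.i.d. payouts that the runs would give on $M$ without interruption. Let $J$ be the number of runs started within the first $t$ episodes.

Since a rival exists, (3) gives $\mathbb EW_{\rm end}\le1+Lt$. Only the last run can be interrupted, so $\prod_{i\le J}X_i\le N^2W_{\rm end}$. Wald's identity and Jensen's inequality give
$$\mathrm{growth}\cdot\mathbb EJ\le\ln\big(N^2(1+Lt)\big).$$
Every step has nonnegative regret. So the audit has regret at most $\mathrm{cost}\cdot\mathbb EJ\le c\ln(N^2(1+Lt))$.

If the audit finishes all its runs within the epoch, then either $W_{\rm end}\ge e^{3h}$ or $\sum_{i\le\lceil h^2\rceil}\ln X_i<3h$. The first event has probability $\mathcal O(e^{-2h})$ by Markov's inequality. The second has probability at most $\exp(-h^{2-o(1)})$ by Hoeffding's inequality.

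**Combining the bounds.** The first selection costs $\mathcal O(N^2h^{1/2})$. With probability at most $\exp(-h^{1/10-o(1)})$, it is bad or the second selection is reached. By Lemma A.1.3, the audits and the selection involved in that case have conditional expected regret $\mathcal O(h^3)$. The base algorithm is reached with probability $\mathcal O(e^{-2h})$ and then costs at most $L\lceil e^h\rceil$. This proves (4).

Summing (4) over epochs and applying Lemma A.1.4 gives $\mathrm{Reg}_T(M)\le c\ln T+o(\ln T)$. Let $c$ decrease to $c_{\rm rob}(M)$. ∎

## B The Lower Bound for Robust Algorithms (Theorem 4.1.2)

### B.1 A General Construction of Certificates

Fix a regular instance $M$, and take $\sigma=\pi^\star$ and $S_\sigma=S^\star$. The certificates built here may depend on $M$. Let $2q_0=\min_{s\in S^\star}q^{P,\pi^\star}(s)$ and fix $\epsilon\in(0,q_0/L]$. We let $T\to\infty$ and put $d=\lceil\ln^2T\rceil$. Constants may depend on $M$, $\epsilon$ and the multipliers below, but not on $T$, the actual transition $P'$ or the adversary.

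Call $P'$ *plausible* if $\|P'(\cdot|s,a)-P(\cdot|s,a)\|_1\le\epsilon$ for all $(s,a)\in\mathsf{On}$. The trajectories of $\pi^\star$ under $P$ and a plausible $P'$ are within $L\epsilon$ in total variation. So under a plausible $P'$:

- **(P1)** $\pi^\star$ leaves $S^\star$ with probability at most $L\epsilon$.
- **(P2)** For each $s\in S^\star$, with probability at least $q_0$, $\pi^\star$ stays in $S^\star$ and visits $s$.
- **(P3)** Every rival visits $\mathsf{Dev}$ with probability at least $q_0$.

Here (P3) follows from (P2) by coupling the rival with $\pi^\star$ until they first differ.

**Accounts.** An *account* $i$ has a pair $(s_i,a_i)\in\mathsf{On}\cup\mathsf{Dev}$, a wealth $W_i$ that starts at $\ln T$, and a multiplier $e_i(z,s')$. The multiplier does not depend on $T$, and is bounded above and away from zero. We require
$$\mu_i=\mathbb E_{z\sim\nu_{s_i,a_i},\,s'\sim P(\cdot|s_i,a_i)}\ln e_i(z,s')>0.$$
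A *probe* of account $i$ plays $\pi^\star$ with the action at $s_i$ set to $a_i$. If $s_i$ is visited, $W_i$ is multiplied by $e_i$ evaluated at the observed loss and next state.

Each pair in $\mathsf{On}$ has two accounts, with multipliers $1+\frac\epsilon8\big(\epsilon\pm(z-\bar\ell(s,a))\big)$. For these $\mu_i\ge\epsilon^2/16$, because $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$. Each pair in $\mathsf{Dev}$ has one account, to be specified later.

**Watches.** A *watch* is a procedure of the following form.

1. Play $\pi^\star$ for $T$ steps of weight $0$. Fail unless the frequency of every triple $(s,a,s')$ is within $T^{-1/3}$ of its probability under $P$.
2. Take steps of weight $1$. Before each step, fail if $\sum_i1/W_i>1$ or if $d$ probes have been made. Otherwise probe account $i$ with probability $1/W_i$, and with the remaining probability play a *filler* episode.
3. Pass once $T$ fillers have been played without failure.

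Each application specifies the fillers. It may also play some fillers as steps of weight $0$, with no chance of a probe, and it may add failure rules.

Given $P'$ and an adversary, let $\theta$ be the expected number of steps of weight $1$. Let $\widetilde\ell=\mathbb E\sum_k\ell_k$, with the sum taken over those steps.

**Lemma B.1.1.**

*(a) On $M$, the rules in items 1 and 2 cause failure with probability $o(1)$. The probes cost at most $\sum_i\Delta(s_i,a_i)\ln T/\mu_i+\mathcal O(1)$.*

*(b) Let $P'$ be plausible, and put $\bar e_{i,k}=\mathbb E_{s'\sim P'(\cdot|s_i,a_i)}e_i(\ell_k(s_i,a_i),s')$. For every adversary, summing over the steps of weight $1$,*
$$\mathbb E\sum_k(\bar e_{i,k}-1)\ge-\frac{\ln T}{q_0}.$$
*In particular,*
$$|\widetilde\ell(s,a)-\theta\bar\ell(s,a)|\le\epsilon\theta+\mathcal O(\ln T)\quad\text{on }\mathsf{On}.\tag{5}$$

*(c) Suppose the watch passes on $M$ with probability $1-o(1)$. Let $\delta\in(0,1]$ and $w\ge1$ depend on $T$, with $\delta T/w\to\infty$. Suppose that for all plausible $P'$, all adversaries and all rivals $\pi$,*
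$$\langle q^{P',\pi^\star}-q^{P',\pi},\widetilde\ell\,\rangle+\delta T\Pr[\mathrm{pass}]\le w.\tag{6}$$
*Then for large $T$ some certificate fits $M$, has the same cost as the watch, and has growth at least $(1-o(1))\ln(\delta T/w)$.*

*Proof.* In a step of weight $1$, the conditional expected change in $W_i$ is
$$\frac1{W_i}\,q^{P',\pi^\star}(s_i)\,W_i(\bar e_{i,k}-1)=q^{P',\pi^\star}(s_i)(\bar e_{i,k}-1).$$
The final wealth is nonnegative, so (P2) gives the first claim of (b). Applying it to the two accounts of a pair in $\mathsf{On}$ gives (5).

For (a), the same identity shows that the expected final wealth is $\mathcal O(T)$. By Wald's identity and Jensen's inequality, account $i$ is updated at most $\ln T/\mu_i+\mathcal O(1)$ times in expectation. A probe has regret $q^{P,\pi^\star}(s_i)\Delta(s_i,a_i)$ and produces an update with probability $q^{P,\pi^\star}(s_i)$. This gives the cost bound.

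It also shows that the expected number of probes is $\mathcal O(\ln T)$, so $d$ probes are made with probability $o(1)$. Along its updates, $\ln(W_i/\ln T)$ is a random walk with positive drift whose law does not depend on $T$. Its minimum is almost surely finite, so $\sum_i1/W_i$ exceeds $1$ with probability $o(1)$. Item 1 fails with probability $o(1)$ by Hoeffding's inequality.

For (c), suppose $P'$ is not plausible. Every pair in $\mathsf{On}$ has probability at least $2q_0$ under $P$, so the probability of some triple differs between $P$ and $P'$ by at least a positive constant. Item 1 is then survived with probability $e^{-\Omega(T)}$, and the left side of (6) is at most $\mathcal O(T)e^{-\Omega(T)}\le1$. Thus (6) holds for every $P'$.

Now divide all weights by $2w$ and use the payout
$$X=\frac12+\frac{\delta T}{2w}\,\mathbb I\{\mathrm{pass}\}.$$
Then (6) is exactly (1), and the growth is as claimed. ∎

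### B.2 From a Robust Algorithm to a Certificate

Let $\mathcal A$ be robust, and suppose $\mathrm{Reg}_T(M)\le c\ln T$ for infinitely many $T$. We work along these $T$ and prove that $c_{\rm rob}(M)\le c$.

Say that an episode *strays* if its trajectory contains a pair outside $\mathsf{On}$. On $M$, the first such pair lies in $\mathsf{Dev}$ and has a positive gap. So $\mathcal A$ strays $\mathcal O(\ln T)$ times in expectation. By averaging, there is a residue class $Z\subseteq\{1,\dots,T\}$ modulo $d$ in which it strays $o(1)$ times in expectation.

**The watch.** Put $\beta=6L^2\epsilon/q_0$, and give each pair in $\mathsf{Dev}$ the multiplier $\frac12+\frac z{2\beta}$. Mean losses are positive, so $\mu_i\to\infty$ for these accounts as $\epsilon\to0$. Take $\epsilon$ small enough that each $\mu_i$ is positive.

The $t$-th filler is episode $t$ of $\mathcal A$.

- If $t\notin Z$, then $\mathcal A$ receives the true feedback.
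- If $t\in Z$, the filler is a step of weight $0$. Then $\mathcal A$ receives the true trajectory, but with losses freshly drawn from $\nu$. The watch fails if this episode strays.

The watch also fails as soon as $d$ fillers have strayed.

On $M$, the algorithm $\mathcal A$ sees exactly the instance $M$. So the watch passes with probability $1-o(1)$, and its cost is at most
$$\Big(c+\sum_{i:\,(s_i,a_i)\in\mathsf{Dev}}\frac{\Delta(s_i,a_i)}{\mu_i}\Big)\ln T+\mathcal O(1).\tag{7}$$

We verify (6) with $\delta=\epsilon/(2d)$ and $w=T^{o(1)}$. Fix a plausible $P'$, an adversary and a rival $\pi$. Put
$$u=q^{P',\pi^\star}-q^{P',\pi},\qquad\gamma=\sum_{(s,a)\in\mathsf{On}}u(s,a)\,\bar\ell(s,a).$$
Thus $\gamma$ is the amount by which $\pi$ beats $\pi^\star$ when all losses outside $\mathsf{On}$ are set to zero.

**Case 1: $\gamma<\epsilon$.** We bound three contributions to $\langle u,\widetilde\ell\rangle$.

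- By (5), the pairs in $\mathsf{On}$ contribute at most $(\gamma+2L\epsilon)\theta+\mathcal O(\ln T)$.
- By (P1), the occupancy of $\pi^\star$ outside $\mathsf{On}$ contributes at most $L^2\epsilon\theta$.
- Lemma B.1.1(b) gives $\widetilde\ell\ge\beta\theta-\mathcal O(\ln T)$ on $\mathsf{Dev}$. By (P3), the occupancy of $\pi$ outside $\mathsf{On}$ contributes at most $-q_0\beta\theta+\mathcal O(\ln T)$.

Since $q_0\beta=6L^2\epsilon$, the total is at most $-2\epsilon\theta+\mathcal O(\ln T)$. A watch that passes has taken at least $T/2$ steps of weight $1$, so $2\theta\ge T\Pr[\mathrm{pass}]$. This gives (6).

**Case 2: $\gamma\ge\epsilon$.** We build an adversary for $\mathcal A$ under $P'$. It runs the watch and the given adversary internally, and simulates item 1 and the probes itself. In fillers outside $Z$, it uses the losses of the given adversary. In fillers in $Z$, it uses fresh draws from $\nu$ on $\mathsf{On}$ and zero elsewhere. It quits when the watch ends.

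The algorithm $\mathcal A$ sees these zeros only in an episode of $Z$ that strays, and such an episode ends the watch. So $\mathcal A$ behaves exactly as it does inside the watch, and $\tau$ is the number of fillers. We split its regret against $\pi$ into three parts.

- The difference $\ell_t(\pi_t)-\ell_t(\pi^\star)$ is at least $-L$ times the probability that $\pi_t$ strays. At most $d$ fillers stray, so these differences sum to at least $-Ld$ in expectation.
- The fillers outside $Z$ are the steps of weight $1$, except for at most $d$ probes. Over these fillers, $\ell_t(\pi^\star)-\ell_t(\pi)$ sums to at least $\langle u,\widetilde\ell\rangle-Ld$ in expectation.
- In each filler in $Z$, $\ell_t(\pi^\star)-\ell_t(\pi)$ has conditional mean $\gamma\ge\epsilon$. There are at least $\tau/d-1$ such fillers.

Robustness now gives
$$\langle u,\widetilde\ell\rangle+\frac\epsilon d\,\mathbb E\tau\le\rho_T(1+\mathbb E\tau)^\alpha+2Ld+1.\tag{8}$$
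Since $\alpha<1$, and both $\rho_T$ and $1/\delta$ are $T^{o(1)}$,
$$\sup_{x\ge0}\big\{\rho_T(1+x)^\alpha-\delta x\big\}\le T^{o(1)}.$$
Subtract $\delta\,\mathbb E\tau$ from both sides of (8) and use $\mathbb E\tau\ge T\Pr[\mathrm{pass}]$. This gives (6).

**Conclusion.** Lemma B.1.1(c) gives certificates with cost at most (7) and growth at least $(1-o(1))\ln T$. Letting $T\to\infty$ and then $\epsilon\to0$ shows that $c_{\rm rob}(M)\le c$.

If we only know that $R_T(\mathcal A)\le T^{\alpha+o(1)}$, then (8) holds with right side $T^{\alpha+o(1)}$. So (6) holds with $w=T^{\alpha+o(1)}$, and the growth is at least $(1-\alpha-o(1))\ln T$. Hence $(1-\alpha)c_{\rm rob}(M)\le c$. ∎

## C The Optimal Constant on Covering Instances (Theorem 4.1.3)

Let $M$ be regular and covering. Pinsker's inequality shows that $K(s,a)>0$ on $\mathsf{Dev}$.

### C.1 Betting on the Loss and the Next State

**Lemma C.1.1.** *Let $(s,a)\in\mathsf{Dev}$ and $0<K'<K(s,a)$. There are $\lambda,\xi>0$, a positive affine function $x$ on $[0,1]$, and a positive function $y$ on the next layer, such that*
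$$x(z)+y(s')=2+\lambda\big(z+V^\star(s')-V^\star(s)-\xi\big)\tag{9}$$
*and $\mathbb E\ln\big(x(z)y(s')\big)>K'$, where $z\sim\nu_{s,a}$ and $s'\sim P(\cdot|s,a)$.*

*Proof.* Let $s^\circ$ minimize $V^\star$ on the next layer. Put $f(s')=V^\star(s')-V^\star(s^\circ)\ge0$ and $v=V^\star(s)-V^\star(s^\circ)\ge0$. We take $x=x_0+\lambda z$ and $y=y_0+\lambda f$, and write $F=\mathbb E\ln x+\mathbb E\ln y$. It suffices to find $x_0,y_0,\lambda>0$ with $x_0+y_0+\lambda v<2$ and $F>K'$. Then (9) holds with $\xi=(2-x_0-y_0-\lambda v)/\lambda$.

If $v=0$, take $x_0=y_0=1/2$. Since $\mathbb E[z+f]=\Delta(s,a)>0$, we have $F\to\infty$ as $\lambda\to\infty$.

If $v>0$, maximize $F$ over the compact set $\{x_0,y_0,\lambda\ge0:\ x_0+y_0+\lambda v\le2\}$. The function is concave, upper semicontinuous and bounded above, and it vanishes at $(1,1,0)$. So a maximizer $(x,y)$ exists and has finite value.

By monotone convergence, the derivative towards any feasible $(x',y')$ is $\mathbb E[x'/x]+\mathbb E[y'/y]-2$, and this must be nonpositive. The vertices $(2,0,0)$, $(0,2,0)$ and $(0,0,2/v)$ give
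$$\mathbb E[1/x]\le1,\qquad\mathbb E[1/y]\le1,\qquad\mathbb E[z/x]+\mathbb E[f/y]\le v.$$

Let $\nu'$ be the measure $\nu_{s,a}/x$ with its missing mass placed at $0$. Let $p'$ be $P(\cdot|s,a)/y$ with its missing mass placed at $s^\circ$. Then $\mathbb E_{\nu'}z+\mathbb E_{p'}f\le v$, and the two divergences sum to at most $\max F$. Mixing in a little more mass at $0$ and $s^\circ$ makes the constraint strict, at an arbitrarily small increase in divergence. Hence $\max F\ge K(s,a)$. By concavity, some interior point has $F>K'$. ∎

### C.2 Proof of the Upper Bound

For each pair in $\mathsf{Dev}$, choose $K'(s,a)\in(0,K(s,a))$ and use the multiplier $x(z)y(s')$ from Lemma C.1.1. Take $\epsilon$ so small that $5L^2\epsilon\le\xi$ for every pair, and let every filler play $\pi^\star$. By Lemma B.1.1(a), this watch passes on $M$ with probability $1-o(1)$. Its cost is at most $\sum_{\mathsf{Dev}}\Delta(s,a)\ln T/K'(s,a)+\mathcal O(1)$.

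Fix a plausible $P'$, an adversary, and a pair $(s,a)\in\mathsf{Dev}$ with account $i$. Write $P'V$ for the mean of a function $V$ under $P'(\cdot|s,a)$. Put
$$\bar y=P'y,\qquad Y_k=\ell_k(s,a)+P'V^\star-V^\star(s)-\xi.$$
By (9), $x(\ell_k(s,a))=2-\bar y+\lambda Y_k$. Therefore
$$\bar e_{i,k}-1=\lambda\bar y\,Y_k-(1-\bar y)^2\le\lambda\bar y\,Y_k.$$
The factor $\lambda\bar y$ depends on the unknown transition. However, it is the same in every step and is at least $\lambda\min y>0$. So Lemma B.1.1(b) gives
$$\widetilde\ell(s,a)+\theta\big(P'V^\star-V^\star(s)\big)\ge\xi\theta-\mathcal O(\ln T).\tag{10}$$

Let $\widetilde V$ be the value function of $\pi^\star$ under the transition $P'$ and the loss $\widetilde\ell$. Since $S^\star=S$, both (5) and plausibility apply at every state. Backward induction over the layers gives
$$\|\widetilde V-\theta V^\star\|_\infty\le2L^2\epsilon\theta+\mathcal O(\ln T).$$
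Together with (10), this yields
$$\widetilde\ell(s,a)+P'\widetilde V-\widetilde V(s)\ge\epsilon\theta-\mathcal O(\ln T)\quad\text{on }\mathsf{Dev}.$$

The left side vanishes on $\mathsf{On}$. By the performance difference lemma and (P3), every rival $\pi$ satisfies
$$\langle q^{P',\pi}-q^{P',\pi^\star},\widetilde\ell\,\rangle\ge q_0\epsilon\theta-\mathcal O(\ln T).$$
Since $\theta\ge T\Pr[\mathrm{pass}]$, (6) holds with $\delta=q_0\epsilon$ and $w=\mathcal O(\ln T)$. Lemma B.1.1(c) gives $c_{\rm rob}(M)\le\sum_{\mathsf{Dev}}\Delta(s,a)/K'(s,a)$. Let each $K'$ increase to $K$. ∎

### C.3 Proof of the Lower Bound

This is the classical change-of-measure argument. Fix a consistent algorithm and a pair $(s,a)\in\mathsf{Dev}$ with $K(s,a)<\infty$. Let $M'$ replace the loss and transition at this pair by a feasible $(\nu',p')$, whose divergences sum to $\kappa<\infty$.

Mixing $(\nu',p')$ with the original distributions does not increase $\kappa$. So we may assume that $\nu'$ has positive mean, and that $a$ beats $\pi^\star(s)$ by less than the smallest gap on $\mathsf{Dev}$. Then the optimal action changes only at $s$, and $M'$ is regular.

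The optimal value at $s_0$ drops by some $\eta>0$. A policy $\pi$ has regret at least $\Delta(s,a)q^{P,\pi}(s,a)$ on $M$, and at least $\eta-Lq^{P,\pi}(s,a)$ on $M'$. Let $E$ be the event $\sum_tq^{P,\pi_t}(s,a)\le\eta T/(2L)$. Consistency gives
$$\Pr\nolimits_M[E^c]+\Pr\nolimits_{M'}[E]\le T^{-1+o(1)}.$$
By the Bretagnolle–Huber inequality and the chain rule, the expected number of visits to $(s,a)$ on $M$ is at least $(1-o(1))\ln T/\kappa$. Optimizing over $(\nu',p')$ and summing over pairs gives
$$\liminf_{T\to\infty}\frac{\mathrm{Reg}_T(M)}{\ln T}\ge\sum_{(s,a)\in\mathsf{Dev}}\frac{\Delta(s,a)}{K(s,a)}.$$

Algorithm 1 is consistent by Theorem 4.1.1 and Lemma A.1.1. Applying the bound to it shows that $c_{\rm rob}(M)$ is at least this sum. ∎

## D An Instance Where Robustness Is Costly (Proposition 4.1.4)

Let $A=\{1,2\}$ and $S_1=\{0,1,\dots,m\}$. The instance is as follows.

- At $s_0$ both actions have loss $1$. Action 1 leads to state $0$, and action 2 leads to a uniform state in $\{1,\dots,m\}$.
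- At state $0$ the two actions have deterministic losses $5/12$ and $1$.
- At states $1,\dots,m$ they have Bernoulli losses with means $1/2$ and $2/3$.

Call a policy *safe* if it takes action 1 at both $s_0$ and state $0$. Safe policies have value $17/12$, and all others have value at least $3/2$. The instance is regular, and $\Delta(s_0,2)=1/12$.

**Part 1.** Consider an oblivious adversary that follows $M$ for $n$ episodes. It then draws one loss function from $\nu$ and repeats it for $9n$ episodes. We ignore the common loss at $s_0$.

Take as comparator the policy that plays action 2 at $s_0$ and then a best action for the repeated loss. Its expected total loss is at most $2n/3+9n/3=44n/12$. Let $J$ count the learner's uses of $(s_0,2)$ in the last $9n$ episodes. The learner's expected loss is at least $\frac5{12}(10n-\mathbb EJ)$, so its regret is at least $n/2-\frac5{12}\mathbb EJ$. Hence $\mathbb EJ\ge n$ for large $n$. With $r=\lfloor\sqrt m/4\rfloor$, it follows that $\Pr[J>r]\ge1/10$ for large $n$.

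This process can be coupled with $M$ until some state in $\{1,\dots,m\}$ is entered for the second time during the last $9n$ episodes. Among the first $r$ uses of $(s_0,2)$ in those episodes, that happens with probability at most $r^2/(2m)\le1/32$. So on $M$,
$$\Pr[J>r]\ge\frac1{10}-\frac1{32}\ge\frac1{15}.$$
The regret on $M$ in episodes $n+1,\dots,10n$ is therefore at least $(r+1)/180\ge\sqrt m/720$. Summing over powers of ten proves part 1, since $720\ln10<1700$.

**Part 2.** Fix a large universal constant $b$. In episode $t$, play uniformly random actions if this has been done fewer than $b\ln t$ times. By importance weighting, each such episode gives an unbiased estimate in $[0,8]$ of the value of every policy. For large $t$, Hoeffding's inequality puts each average within $1/24$ of its mean with probability at least $1-2t^{-2}$.

In any other episode, play a fixed safe policy if both of the following hold:

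- all policies that are not safe have estimates above $35/24$;
- every earlier play of the fixed safe policy gave exactly the observations it gives on $M$.

Otherwise give the episode to a separate copy of Algorithm 1.

On $M$, finitely many episodes go to that copy in expectation, so the regret is at most $2b\ln T+\mathcal O(1)$.

Now consider another regular instance, on which the fixed safe policy is suboptimal. Either its observations differ from those on $M$ with positive probability, or some policy that is not safe has value below $17/12$. In both cases it is played finitely often in expectation. The uniform episodes and the copy of Algorithm 1 contribute $\mathcal O(\ln T)$ on every regular instance. So the algorithm is consistent. ∎
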